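# Universality, Chaos and Linear Regret in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closed loop of linear Model Predictive Control (MPC) under persistent additive disturbances. The regret analysis of adaptive MPC has relied on the premise that this loop forgets small perturbations. We show that the loop is instead *universal*. With a stable plant, identity weights and box input constraints, it can imitate any smooth dynamical system whenever one coordinate of the disturbance is not close to zero, even with an infinite horizon. The loop can be chaotic under uniform noise, in which case no learning algorithm can follow the oracle's trajectory. Whether its trajectories merge is undecidable. For noise with i.i.d. coordinates that have a density, certainty-equivalent MPC has sub-linear regret on all stable box-constrained plants if and only if zero lies in the support of the noise. In particular, the regret bound of Tranos and Proutiere (2023) fails under its stated assumptions. Finally, we construct a strictly feasible constrained system on which *every* safe state feedback amplifies arbitrarily small perturbations, and we show that a controller with memory always avoids this.

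## 1. Introduction

A natural way to control an uncertain system is to estimate it and act as if the estimate were exact. For the Linear Quadratic Regulator (LQR), this principle, combined with a little excitation, attains the optimal regret rate (Mania et al., 2019; Simchowitz & Foster, 2020). The closed loop is then linear and stable, so each error fades whatever the disturbances do.

Constraints make good controllers nonlinear. Regret bounds with constraints are known against linear benchmarks (Li et al., 2021; Hutchinson et al., 2026) and, for scalar systems, against truncated linear ones (Schiffer & Janson, 2025). The controller used in practice, however, is MPC. Linear MPC is nominally stable (Mayne et al., 2000) and tolerates small disturbances (Grimm et al., 2004). Comparing a learner with an oracle MPC calls for a stronger property: two nearby trajectories driven by the same disturbances should merge. Properties of this type also underlie analyses of robustness (Zafiriou, 1990), suboptimal MPC (Karapetyan et al., 2023) and imitation learning (Pfrommer et al., 2022).

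Tranos and Proutiere (2023), henceforth TP, assert this property for tube MPC in their Theorem 4.2. They deduce a regret of order $T^{1/2+\epsilon}$ for their algorithm STT-MPC and conjecture a logarithmic rate. They obtain the property from the sensitivity bounds of Shin et al. (2022) and Lin et al. (2022). Those bounds, which we do not dispute, concern the solution of a single optimization problem. A loop that replans after each unforeseen disturbance does not follow any such solution.

In this work, we determine how badly that loop can behave.

- It can imitate arbitrary dynamics (Theorem 3.3), it can be chaotic (Theorem 3.5), and the merging of its trajectories is undecidable (Theorem 3.6).
- The oracle's trajectory can be impossible to follow for any learner (Theorem 4.1). We characterize the noise densities for which certainty equivalence nevertheless has sub-linear regret (Theorem 4.2).
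- Under general polytopic constraints, no choice of state feedback restores the property in all cases (Theorem 5.1), whereas memory does (Theorem 5.2).

The closest precedents are inverse optimality results. Boldrin and Montrucchio (1986) realize any smooth map as an optimal policy under heavy discounting. Baes et al. (2008) and Hempel et al. (2015) realize continuous and piecewise affine maps by tailored parametric programs. Our problem is the undiscounted constrained LQR with identity weights, whose nominal loop is necessarily stable, so all the complexity is released by the disturbance. Concerning memory, linear $\ell_1$-optimal controllers may need it (Diaz-Bobillo & Dahleh, 1992), while nonlinear state feedback can do without it (Shamma, 1993). We show that nonlinearity cannot replace memory once perturbations are required to fade.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_P^2=x^\top Px$, and $\oplus$ for the Minkowski sum. The map $\operatorname{sat}$ clips each coordinate to $[-1,1]$. A matrix is stable if its spectral radius is less than one. Piecewise affine functions are continuous and have finitely many pieces. Controllers are causal and Borel measurable. A superscript on $w_t$ selects a block of its coordinates.

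## 2. Problem Setting

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u},\quad w_t\in\mathcal W. \tag{1}$$

We write $\theta^\star=(A,B)$ for the true model and $\theta=(A(\theta),B(\theta))$ for any other. Except in Section 5, we make two assumptions.

**Assumption 2.1 (Standard instance).** The matrix $A$ is stable, the stage cost is $\|x\|^2+\|u\|^2$, and the constraint is $\|u\|_\infty\le1$.

**Assumption 2.2 (Disturbance).** $\mathcal W=[-1,1]^{d_x}$, and the coordinates of $(w_t)_{t\ge0}$ are i.i.d. with a zero-mean law $\nu$ on $[-1,1]$.

The disturbance is thus bounded, centered and isotropic, as in TP.

**Definition 2.3.** A closed loop has *decaying sensitivity* if there are $r>0$ and a summable sequence $q$ such that

$$\|x_t-x'_t\|\le q(t-i)\,\|w_i-w'_i\|,\qquad t>i,$$

whenever two trajectories start at the same state and their disturbances differ only at time $i$, by at most $r$.

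For a state feedback, this follows from the state bound in Theorem 4.2 of TP.

## 3. Model Predictive Control

At state $x$, MPC solves

$$\min_{\|u_k\|_\infty\le1}\ \sum_{k=0}^{N-1}\big(\|x_k\|^2+\|u_k\|^2\big)+\|x_N\|^2_{P_f},\qquad x_0=x,\quad x_{k+1}=Ax_k+Bu_k,$$

and applies the first input, denoted by $\kappa(x)$. We consider three usual designs:

- **(M1)** $N=\infty$, which is the exact constrained LQR.
- **(M2)** $N\ge1$, and $P_f$ solves the Riccati equation.
- **(M3)** $N\ge2$, and $P_f-A^\top P_fA=I$.

The last design is a case of the tube MPC in Section 3.3 of TP. The next lemma uses their notation, with $\mathsf T$ for the tube matrix.

**Lemma 3.1.** Take the tube gain $K=0$, a small polytope $\Theta_0$ around $\theta^\star$, and a bounded polytope $\{x:\mathsf Tx\le\mathbf 1\}$ that is $\lambda$-contractive for all models in $\Theta_0$. Add the constraint $\|x\|_\infty\le X$. On any given bounded set of states, if $X$ is large enough, the tube problem for a model $\theta\in\Theta_0$ is (M3) for that model, with the input bounds tightened by $\bar\zeta_t$.

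*Proof.* The costs agree and do not involve the tube variables $\alpha_{k|t}$. The rows of $H_c$ belonging to input constraints vanish, so these rows give exactly the tightened box. By linear programming duality, $H_t^{(j)}\mathbf 1\le\lambda\mathbf 1$, and the other rows of $H_c$ have sums $O(1/X)$. Hence $\alpha_{k|t}=\bar\alpha\mathbf 1$ satisfies all remaining constraints for every input sequence in the box, once $\bar\alpha$ and then $X$ are large. ∎

Since $A$ is stable and inputs are bounded, all trajectories from a given initial state stay in a bounded set.

### 3.1 Realizing saturation networks

A *network* is a map

$$g(y)=ay+C\operatorname{sat}(Wy),\qquad a\in[0,1),\quad W\in\mathbb R^{m\times n},\quad C\in\mathbb R^{n\times m},\quad CW=0.$$

Its *rest set* is $\mathcal N=\{y:\|Wy\|_\infty\le1\}$, on which $g(y)=ay$.

Let $\psi:\mathbb R\to\mathbb R$ be odd, bounded, piecewise affine and zero on $[-b,b]$, with $b>0$. Matching slopes at its breakpoints $b_j\ge b$ gives

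$$\psi(\xi)=\sum_jc_j\operatorname{sat}(\xi/b_j),\qquad \sum_jc_j/b_j=0. \tag{2}$$

Thus any finite sum of terms $v\,\psi(k^\top y)$, with $v,k\in\mathbb R^n$, is a network with $a=0$. Its rest set contains the intersection of the corresponding slabs $\{|k^\top y|\le b\}$.

Saturated LQR is known to be optimal on part of the state space (De Doná & Goodwin, 2000). We design a plant for which this fact yields any prescribed network.

**Lemma 3.2.** For every network $g$, there is a standard instance with state $x=(y,z)$ and $m$ inputs such that, whenever $g(y)\in\mathcal N$,

$$\kappa(x)=\operatorname{sat}(Wy),\qquad y^+=g(y)+w^y$$

under (M1) and (M2). If $a=0$, then $A^2=0$ and the same holds under (M3).

*Proof.* For large $h\ge1$, let $P\succ0$ solve

$$(1-a^2)P=I+(1+h^{-1})W^\top W+a^2PCS^{-1}C^\top P,\qquad S:=hI-C^\top PC\succ0. \tag{3}$$

For $a=0$ this is an explicit formula. In general, write $S^{-1}=h^{-1}(I-h^{-1}C^\top PC)^{-1}$ and apply the implicit function theorem at $h^{-1}=0$. The solution depends smoothly on $W$.

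Choose $E$ with $E^\top E=S$, by default $E=S^{1/2}$, and set

$$D=(1+h^{-1})W+aS^{-1}C^\top P,\qquad A=\begin{bmatrix}aI&0\\-ED&0\end{bmatrix},\qquad B=\begin{bmatrix}C\\E\end{bmatrix},\qquad \Pi=\begin{bmatrix}P&0\\0&I\end{bmatrix}.$$

Since $CW=0$, we have $SW=hW$. Therefore

$$SD=(h+1)W+aC^\top P,\qquad D^\top SD=\tfrac{(h+1)^2}{h}W^\top W+a^2PCS^{-1}C^\top P.$$

Expanding and using (3), we obtain

$$\|x\|^2+\|u\|^2+\|Ax+Bu\|^2_\Pi=\|x\|^2_\Pi+(h+1)\|u-Wy\|^2. \tag{4}$$

In particular, $\Pi$ is the positive definite solution of the Riccati equation. Summing (4) shows that the objective of (M2) equals

$$\|x\|_\Pi^2+(h+1)\sum_{k<N}\|u_k-Wy_k\|^2.$$

The same holds for (M1), because finite cost forces $x_k\to0$.

The term $k=0$ is uniquely minimized over the box by $u_0=\operatorname{sat}(Wy)$, which gives $y_1=g(y)\in\mathcal N$. The inputs $u_k=Wy_k$ for $k\ge1$ then give $y_{k+1}=ay_k\in\mathcal N$. They are feasible and make all other terms vanish, so this sequence is optimal.

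Finally, (M3) is (M1) restricted to sequences with $u_k=0$ for $k\ge N$. If $a=0$, the optimal sequence above vanishes for $k\ge2$. ∎

The controller predicts that the next state lies in the rest set, where nothing saturates. The disturbance can move it out again at every step.

### 3.2 Universality

**Theorem 3.3.** Let $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ be smooth and odd, with $f(p,s)=0$ whenever $|s|\le\eta$, for some $\eta>0$. Let $\mathcal Z\subset\mathbb R^{n+1}$ be a closed ball and let $\varepsilon\in(0,1)$. There are a standard instance with $A^2=0$ and state $x=(p,s,z)$, and a map $\tilde f$, such that:

1. On $\mathcal Z$, the difference $\tilde f-f$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz.
2. Under each of (M1)–(M3), whenever $(p_t,s_t)\in\mathcal Z$,
$$p_{t+1}=\tilde f(p_t,s_t)+w_t^p,\qquad s_{t+1}=w_t^s.$$
3. Without disturbances, every such state is driven to the origin in three steps.

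*Proof.* We use the support theorem for the Radon transform (Helgason, 1999, Chapter I): *a compactly supported continuous function whose integral vanishes on every hyperplane disjoint from a compact convex set is zero outside that set.* The duality argument follows Cybenko (1989).

Write $y=(p,s)$ and define

$$\mathcal K=\{y:\|p\|\le1+\max\nolimits_{\mathcal Z}\|f\|,\ |s|\le\eta/2\}.$$

For a unit vector $k$, let $b_k=\max_{y\in\mathcal K}k^\top y>0$. Let $\mathcal R$ be the linear span of the functions $\psi(k^\top y)$, where $\psi$ is smooth with compact support disjoint from $[-b_k,b_k]$.

We claim that each coordinate of $f$ lies in the closure of $\mathcal R$ in $C^\infty(\mathbb R^{n+1})$. Let $\mu$ be a compactly supported distribution that annihilates $\mathcal R$. Let $\phi_r$ be a mollifier supported in the ball of radius $r$. The integral of $\mu*\phi_r$ over the hyperplane $\{k^\top y=\tau\}$ equals $\langle\mu,\psi(k^\top\cdot)\rangle$ for a smooth $\psi$ supported in $[\tau-r,\tau+r]$. It therefore vanishes when $|\tau|>b_k+r$.

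By the support theorem, $\mu*\phi_r$ is supported within distance $r$ of $\mathcal K$. Letting $r\to0$ shows that $\mu$ is supported in $\mathcal K$. Since $f$ vanishes near $\mathcal K$, $\mu$ annihilates its coordinates. The Hahn–Banach theorem gives the claim.

We may thus approximate $f$ in $C^1(\mathcal Z)$ by a finite sum $\sum_iv_i\psi_i(k_i^\top y)$. Approximating on a larger centered ball and taking odd parts, we may assume that each $\psi_i$ is odd. Replace $\psi_i$ by its piecewise affine interpolant on a fine symmetric grid containing $\pm b_{k_i}$. The resulting sum $\tilde f$ satisfies claim 1.

By (2), $g=(\tilde f,0)$ is a network with $a=0$ and $g(\mathcal Z)\subset\mathcal K\subset\mathcal N$. Lemma 3.2 gives claim 2. Without disturbances it gives $y_{t+1}\in\mathcal N$, then $y_{t+2}=0$, and then $x_{t+3}=0$. ∎

Oddness does not restrict the dynamics that can be imitated. Given any smooth self-map of a compact set, translate the set so that it is disjoint from its negative, and extend the map to a smooth odd map $\varphi$. Take $f(p,s)=\chi(s)\varphi(p)$, where $\chi$ is even, zero for $|s|\le\eta$ and one for $|s|\ge2\eta$. Dilating the set beforehand makes $w^p$ as small as we like in relative terms.

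The loop then follows $\varphi$ at every step with $|s_t|\ge2\eta$. If $\nu$ has no atom at zero, this covers a fraction of steps arbitrarily close to one. If $0\notin\operatorname{supp}\nu$, it covers all steps.

### 3.3 Chaos and undecidability

When small disturbances are possible, the loop occasionally visits the rest set and contracts. We show that this need not make trajectories merge.

Suppose that $\nu$ has a density bounded by $\beta$. Choose $\eta\in(0,1]$ and $a=\eta/8$ so that $2\eta\beta a^{-1/2}\le1/4$. For a large $L$, let $\psi$ be odd and piecewise affine, with $|\psi|\le\eta/4$ and $\psi=0$ on $[-\eta,\eta]$. Require its slopes on $[\eta,4]$ to be pairwise distinct and at least $L$ in absolute value. For $\epsilon\in[0,1]$, define

$$g_\epsilon(y)=ay+\psi((1+\epsilon)y).$$

This network maps $[-2,2]$ into $[-\eta/2,\eta/2]$, which lies in its rest set. Lemma 3.2 therefore applies at all times when $|y_0|\le2$. For small $\epsilon$, it gives plants $\theta^\epsilon$ that depend smoothly on $\epsilon$ and differ only in the rows that update $z$.

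The next lemma bounds a negative moment of the distance between two trajectories, in the manner of Baxendale and Stroock (1988).

**Lemma 3.4.** For $L$ large, there are $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\in[0,\epsilon_0]$ and

$$y_{t+1}=g_\epsilon(y_t)+w^y_t,\qquad y'_{t+1}=g_0(y'_t)+w^y_t,\qquad y_0,y'_0\in[-2,2].$$

Put $\delta_t=y_t-y'_t$ and $V(\delta)=\max(|\delta|,\epsilon)^{-1/2}$. Then $\mathbb E|\delta_t|\ge c_0-\epsilon$ for every $t\ge1$ with $2^{t-1}\ge V(\delta_1)$.

*Proof.* Fix $t\ge1$ and condition on $w_0,\dots,w_{t-2}$. Then $\delta=\delta_t$ is fixed with $|\delta|\le\eta$, while $y'_t$ has a density bounded by $\beta$. Let

$$\xi=(1+\epsilon)y_t-y'_t=(1+\epsilon)\delta+\epsilon y'_t.$$

For small $\epsilon_0$ we have $|\xi|<2\eta$. We split the conditional expectation of $V(\delta_{t+1})$ according to the pieces of $\psi$ that contain $(1+\epsilon)y_t$ and $y'_t$.

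*Different pieces.* Since $|\xi|<2\eta$, the pieces are not on opposite sides of the central one, so their slopes differ. For small $\epsilon_0$ and each such pair, $\delta_{t+1}$ is affine in $w^y_{t-1}$ with slope bounded away from zero. As $|\cdot|^{-1/2}$ is locally integrable, these finitely many pairs contribute at most a constant $c_1$.

*Both in the central piece.* Here $\delta_{t+1}=a\delta$. The contribution is at most $2\eta\beta a^{-1/2}V(\delta)\le V(\delta)/4$.

*Both in the same steep piece.* Let $d=\max(|\delta|,\epsilon)$. If $|\xi|\ge101d/L$, then $|\delta_{t+1}|\ge L|\xi|-|\delta|\ge100d$, so $V(\delta_{t+1})\le V(\delta)/10$. For $L\ge202$, the opposite event is impossible when $|\delta|>4\epsilon$. When $|\delta|\le4\epsilon$, it has probability at most $808\beta/L$, and $V(\delta_{t+1})\le\epsilon^{-1/2}\le2V(\delta)$.

For $L$ large, the three cases give $\mathbb EV(\delta_{t+1})\le\frac12\mathbb EV(\delta_t)+c_1$. Hence $\mathbb EV(\delta_t)\le2^{1-t}V(\delta_1)+2c_1$. Jensen's inequality yields the claim with $c_0=(1+2c_1)^{-2}$. ∎

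**Theorem 3.5.** Let $\nu$ have a bounded density and let $\lambda>0$. There are a standard instance and constants $c,c'>0$ such that, under (M1) and (M2):

1. From $x_0=0$, almost surely $\liminf_t\frac1t\log\|\partial x_t/\partial x_0\|\ge\lambda$.
2. For all small $\delta>0$, the trajectories from $0$ and $(\delta,0)$ with common disturbances satisfy $\mathbb E\|x_t-x'_t\|\ge c$ for all $t\ge c'\log(1/\delta)$.

*Proof.* Take the plant $\theta^0$. Almost surely no breakpoint is hit, and $\partial y_t/\partial y_0=\prod_{k<t}g_0'(y_k)$. For $k\ge1$, the conditional probability that $|y_k|\le\eta$ is at most $2\eta\beta\le1/4$. By the martingale law of large numbers, the lower limit is at least $\frac34\log(L-1)+\frac14\log a$. This exceeds $\lambda$ for large $L$. Claim 2 is Lemma 3.4 with $\epsilon=0$ and $|\delta_1|=a\delta$. ∎

For discrete noise, the imitation can be exact.

**Theorem 3.6.** Let $\nu$ be uniform on $\{-1,1\}$, and fix any of (M1)–(M3). The following problem is undecidable. Given a rational standard instance with $A^2=0$ and a rational polytope of initial states, does $\|x_t-x_t'\|\to0$ almost surely for every pair of trajectories from that polytope with common disturbances?

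*Proof.* Blondel et al. (2001) prove that *it is undecidable, given $M\in\mathbb Q^{n\times n}$, whether every trajectory of $p_{t+1}=\operatorname{sat}(Mp_t)$ tends to zero.* It suffices to consider $p_0\in[-1,1]^n$.

Let $M_i$ be the rows of $M$, and let $b=1+\max_i\|M_i\|_1$. Find a rational invertible $U$ such that, for each nonzero row, the numbers $M_iUw$ with $w\in\{-1,1\}^n\cup\{0\}$ are more than $2b$ apart. A large multiple of a generic matrix works.

Choose odd, bounded, piecewise affine functions $\psi_i$ with rational data such that $\psi_i=0$ on $[-b,b]$ and

$$\psi_i(M_iUw+\xi)=\operatorname{sat}(\xi)\qquad\text{for } |\xi|\le b,\ w\in\{-1,1\}^n.$$

For zero rows take $\psi_i=0$. The network $g(y)=U^{-1}(\psi_i(M_iUy))_i$ satisfies

$$g(w+U^{-1}p)=U^{-1}\operatorname{sat}(Mp)\in\mathcal N\qquad\text{for } p\in[-1,1]^n,\ w\in\{-1,1\}^n.$$

Apply Lemma 3.2 with an integer $h$. A rational rectangular $E$ is obtained from the $LDL^\top$ factorization of $S$ and Lagrange's four-square theorem.

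From $x_0=(\mathbf 1+U^{-1}p_0,0)$ we get $y_t=w^y_{t-1}+U^{-1}p_t$, where $p_{t+1}=\operatorname{sat}(Mp_t)$. Differences in $z_{t+1}$ are bounded by a constant times differences in $y_t$. Since $p_t\equiv0$ is a trajectory, all pairs merge exactly when every $p_t$ tends to zero. ∎

## 4. Regret Analysis

Let $(x_t^\star,u_t^\star)$ be the trajectory of the oracle, which runs MPC with the true model. It has the same initial state and disturbances as the learner. As in TP, the regret is

$$R_T=\sum_{t=0}^{T-1}\big(\|x_t\|^2+\|u_t\|^2-\|x^\star_t\|^2-\|u^\star_t\|^2\big).$$

TP bound $R_T$ through $\sum_t\|x_t-x_t^\star\|$. We first show that this sum can be linear for every algorithm, even under uniform noise.

**Theorem 4.1.** Let $\nu$ have a density of bounded variation, let the oracle use (M1) or (M2), and let $x_0=0$. There is $c>0$ such that, for all large $T$ and every controller satisfying the input constraint,

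$$\sup_{\epsilon\in[0,\epsilon_0]}\ \mathbb E_{\theta^\epsilon}\sum_{t=0}^{T-1}\|x_t-x_t^\star\|\ge cT.$$

*Proof.* Compare $\theta^0$ with $\theta^\epsilon$ for $\epsilon=T^{-2}$. States and inputs are bounded, so the two updates of $z$ differ by a shift of size $O(\epsilon)$. The updates of $y$ coincide. Since the density has bounded variation, the two laws of $(x_t,u_t,w^y_t)_{t<T}$ are within $O(T\epsilon)$ in total variation.

The oracle coordinates $y_t^{\star,0}$ and $y_t^{\star,\epsilon}$ are functions of $w^y$ alone. By the triangle inequality,

$$\mathbb E_{\theta^0}|y_t-y_t^{\star,0}|+\mathbb E_{\theta^\epsilon}|y_t-y_t^{\star,\epsilon}|\ge\mathbb E|y_t^{\star,0}-y_t^{\star,\epsilon}|-O(1/T).$$

By Lemma 3.4, the right side is at least $c_0-O(1/T)$ for $t\ge1+\log_2T$. Summing over $t$ completes the proof. ∎

Costs may agree on average even when trajectories do not. To decide when this happens, fix the design (M3). A *certainty-equivalent* controller applies a feasible input

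$$u_t=\kappa(x_t;\theta_t,\tau_t)+\zeta_t.$$

Here $\theta_t$ is the current model, $\zeta_t$ is an excitation, and the vector $\tau_t\ge0$ tightens the input bounds. We call the controller *consistent* if $(\theta_t,\tau_t,\zeta_t)\to(\theta^\star,0,0)$ in probability.

Near $(\theta^\star,0)$, the input $\kappa(x;\theta,\tau)$ is a continuous function of $(A(\theta)x,\theta,\tau)$, because it comes from a strictly convex quadratic program over a box. Define the per-step error $\Delta_t=\|u_t-\kappa(x_t)\|$. Let $\omega(r)$ be the largest total variation distance between $w_0$ and $w_0+v$ over $\|v\|\le r$.

**Theorem 4.2.**

1. Suppose $0\notin\operatorname{supp}\nu$. There are a standard instance with $d_x=6$, $d_u=4$ and a constant $\gamma>0$ with the following property. For every $r\in(0,\gamma]$, there are $x_0$ and $\theta_0$, with $\|\theta_0-\theta^\star\|\le r$, such that every certainty-equivalent controller started from them has
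$$R_T\ge T\qquad\text{for all }T\ge2,$$
almost surely on the event that $\|\theta_t-\theta^\star\|$, $\|\tau_t\|$ and $\|\zeta_t\|$ never exceed $\gamma$.
2. Suppose $\nu$ has a density and $0\in\operatorname{supp}\nu$. For every standard instance and initial state, there is $c$ such that every controller satisfying the input constraint has
$$|\mathbb ER_T|\le c\sum_{t<T}\mathbb E\big[\Delta_t+\omega(\|B\|\Delta_t)\big].$$

Consequently, when $\nu$ has a density, all consistent certainty-equivalent controllers have $\mathbb ER_T=o(T)$ on all standard instances if and only if $0\in\operatorname{supp}\nu$.

*Proof of 1.* Choose $\eta\in(0,1]$ with $\nu((-\eta,\eta))=0$, and set

$$Y=16/\eta,\qquad b_1=1+\eta/8,\qquad b_2=1+\eta/4.$$

Let $\psi$ be odd, zero on $[0,b_1]$, one on $[b_2,\infty)$ and affine in between. For $y=(p,s)\in\mathbb R^2$, define

$$\xi_\pm=p/Y\pm s/2,\qquad g(y)=\big(Y\psi(\xi_+)+Y\psi(\xi_-),\ 0\big).$$

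By (2), this is a network with $m=4$, $a=0$ and $\mathcal N=\{|\xi_\pm|\le b_1\}$. Take the instance of Lemma 3.2.

Suppose the oracle starts with $y_0=0$. Since $[-1,1]^2\subset\mathcal N$, we have $u_0^\star=0$, $y_t^\star=w_{t-1}^y$ and $u_t^\star=Wy_t^\star$. Moreover, $z^\star_{t+1}=-h^{-1/2}Wy_t^\star+w_t^z$ has norm at most $4$. The oracle's stage cost is therefore at most $2+16+4=22$ for $t\ge1$.

Now consider the set

$$\mathcal Y=\{(p,s):|p-Y|\le2,\ 3\eta/4\le|s|\le5/4\}.$$

On $\mathcal Y$, one of $\xi_\pm$ is at least $b_2$ and the other lies in $[0,1]$. Hence $g=(Y,0)\in\mathcal N$ there. It follows that $y_{t+1}\in\mathcal Y$ whenever

$$\|Cu_t-(Y,0)\|\le\eta/4. \tag{5}$$

Let $\bar z$ bound $\|z^+\|$ over $y\in\mathcal Y\cup\{0\}$ and all admissible inputs and disturbances. Put $\tilde x=((Y,1),0)$. By Lemma 3.2 and uniform continuity, there is $\gamma>0$ such that errors of size at most $\gamma$ imply (5) in both of the following cases:

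- $y_t\in\mathcal Y$ and $\|z_t\|\le\bar z$;
- $A(\theta_t)x_t=A\tilde x$.

Choose $x_0=(0,z_0)$ with $\|z_0\|\ge\|A\tilde x\|/r$, and set

$$A(\theta_0)=A+\frac{A\tilde x\,x_0^\top}{\|x_0\|^2},\qquad B(\theta_0)=B.$$

Since $Ax_0=0$, we have $A(\theta_0)x_0=A\tilde x$. Thus $y_1\in\mathcal Y$, and by induction $y_t\in\mathcal Y$ for all $t\ge1$. The learner's stage cost is then at least $(Y-2)^2\ge196$, and $R_T\ge174(T-1)\ge T$.

*Proof of 2.* We use the perturbation argument for uniformly ergodic chains (see Mitrophanov, 2005). Let $\mathcal X\ni x_0$ be a compact set that is invariant under all admissible inputs and disturbances, and put $F(x)=Ax+B\kappa(x)$.

The optimal value $V$ of (M3) satisfies $\|x\|^2\le V(x)\le\|x\|^2_{P_f}$. Shifting the optimal inputs and appending zero gives $V(F(x))\le V(x)-\|x\|^2$. Hence the iterates of $F$ tend to zero uniformly on $\mathcal X$.

Since $\nu$ has a density, $\omega(r)\to0$ as $r\to0$. Fix $r$ with $\omega(2r)\le1/2$. By continuity of $F$, there is $k$ such that $k$ sufficiently small disturbances give $\|F(x_k)\|\le r$ from every initial state in $\mathcal X$. This event has some probability $\pi>0$, because $0\in\operatorname{supp}\nu$.

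Drive two oracle trajectories with the same first $k$ disturbances, and couple the next step maximally. They meet with probability at least $\pi/2$. Repeating this shows that the oracle's expected $j$-step cost $J_j$ has oscillation on $\mathcal X$ bounded uniformly in $j$. Telescoping gives

$$\mathbb ER_T=\sum_{t<T}\mathbb E\Big[\|u_t\|^2-\|\kappa(x_t)\|^2+J_{T-t-1}(Ax_t+Bu_t+w_t)-J_{T-t-1}(F(x_t)+w_t)\Big],$$

and the stated bound follows.

For a consistent controller, $\Delta_t$ is bounded and tends to zero in probability, so the bound is $o(T)$. Conversely, part 1 applies to the consistent controller with $\tau_t=\zeta_t=0$ and $\theta_t=\theta^\star$ for all $t\ge1$. ∎

**Corollary 4.3.** There is an instance satisfying Assumptions 2.1–2.4 of TP on which STT-MPC has $R_T\ge T$ for all $T\ge2$ whenever its estimates remain in $\Theta_0$.

*Proof.* Take the instance of Theorem 4.2(1) and change the unit of the input. The input bound becomes a large number $\bar u$, the input matrix becomes $B/\bar u$, and the input weight becomes $I/\bar u^2$. The excitation and tightening of STT-MPC are bounded independently of $\bar u$, so in the original units they fall below $\gamma$. Choose $\Theta_0$ small enough that all its models are within $\gamma$ of $\theta^\star$ in those units. Then choose $r$ small enough that $\theta_0\in\Theta_0$, and apply Lemma 3.1. ∎

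By Lemma 3.1 of TP, the estimates remain in $\Theta_0$ on their good event, to which they assign probability at least $1-\delta$. They remain there surely if they are projected onto $\Theta_0$. Thus neither Theorem 4.1 of TP nor its conjectured logarithmic improvement holds under their stated assumptions.

## 5. The Role of Memory

One may hope to restore decaying sensitivity by changing the cost, the horizon or the terminal conditions, or by using min–max or stochastic MPC. We show that under general constraints no state feedback suffices.

In this section, $\mathcal W$ and the constraint set $\mathcal C\subset\mathbb R^{d_x+d_u}$ are compact polytopes with the origin in their interiors, and $x_0=0$. A controller is *safe* if $(x_t,u_t)\in\mathcal C$ for all $t$ and all disturbance sequences in $\mathcal W$. The system is *strictly feasible* if some controller is safe for $(1-\rho)\mathcal C$, with $\rho\in(0,1)$.

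**Theorem 5.1.** There are a strictly feasible system with $A=0$ and a constant $c>0$ with the following properties. Safe piecewise affine state feedbacks exist. However, for every safe state feedback $u=\kappa(x)$, continuous or not, and every small $r>0$, there are two disturbance sequences that differ only at time zero, by at most $r$, such that

$$\|x_t-x_t'\|\ge c$$

at some time $t=O(\log(1/r))$ and infinitely often afterwards.

*Proof.* We average the feedback to obtain a linear map, as in Lindenstrauss (1964). We then use the badly complemented subspace of Sobczyk (1941) to show that this map must expand.

*The system.* Let $m=2^{20}$ and $\lambda=1/8$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric and orthogonal, with trace zero and entries $\pm m^{-1/2}$. Let the rows of $M\in\mathbb R^{(m/2)\times m}$ be an orthonormal basis of its $+1$ eigenspace. Then $MH=M$. Also $M^\top M=(I+H)/2$, so no column of $M$ is zero.

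For $y=(y^1,y^2)\in\mathbb R^{m/2}\times\mathbb R^m$, define the polyhedral norm

$$|y|=\max\big(\min\{\|v\|_1:Mv=y^1\},\ \|y^2\|_1\big),$$

with unit ball $\mathcal D$. A *mode* $j$ is either $0$ or a pair $(\ell,d)$, where $\ell$ is a vertex of the dual unit ball and $d$ is a column of $M$. To each mode attach a linear subspace of pairs $(y,u)$:

$$\Gamma_0=\{u^1=0,\ Mu^2=\lambda y^1\},\qquad \Gamma_{(\ell,d)}=\{u=\lambda\ell(y)(d,0)\}.$$

Assign the modes to the vertices $s_j$ of a regular polygon $\mathcal S\subset\mathbb R^2$ centered at zero. The state is $x=(y,s)$, with

$$y^+=u+w^y,\qquad s^+=w^s,\qquad\mathcal W=\mathcal D\times\mathcal S.$$

The constraint set is $\mathcal C=\mathcal C_0\oplus[-\varepsilon,\varepsilon]^{d_x+d_u}$, where $\varepsilon>0$ will be small and

$$\mathcal C_0=\operatorname{conv}\bigcup_j\{(y,s_j,u):(y,u)\in\Gamma_j,\ |y|\le2,\ |u|\le1/4\}.$$

For each $y$ and $j$, there is $u$ with $(y,u)\in\Gamma_j$ and $|u|\le\lambda|y|$. By convexity, every $x\in2\mathcal D\times\mathcal S$ admits an input with $(x,u)\in\mathcal C_0$, and the next state is again in $2\mathcal D\times\mathcal S$. The input of least Euclidean norm is a piecewise affine feedback. Since $0\in\mathcal C_0\subset\operatorname{int}\mathcal C$, the system is strictly feasible.

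For small $\varepsilon$, every point of $\mathcal C$ has $|u|\le1/2$. As $s_j$ is a vertex, the slice of $\mathcal C_0$ at $s=s_j$ lies in $\Gamma_j$. By compactness, the corresponding slice of $\mathcal C$ lies within distance $\varepsilon'$ of $\Gamma_j$, where $\varepsilon'\to0$ as $\varepsilon\to0$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$ or $\kappa$.

*Averaging.* Let $\kappa$ be safe, and put $F_j(y)=\kappa(y,s_j)$. All states in $\frac12\mathcal D\times\mathcal S$ are reachable in one step, so $\kappa$ satisfies the constraint there. Fix a smooth probability density $\phi$ supported in $\frac14\mathcal D$, and set $\Lambda_j=-\int F_j\,\nabla\phi^\top dy$. Then $\Lambda_j=O(1)$. For $|\delta|\le1/4$, a Taylor expansion of $\phi$ gives

$$\int\big(F_j(y+\delta)-F_j(y)\big)\phi(y)\,dy=\Lambda_j\delta+O(|\delta|^2). \tag{6}$$

Moreover, $(\delta,\Lambda_j\delta)=-\int(y,F_j(y))\,\nabla\phi(y)^\top\delta\,dy$ lies within $O(\varepsilon'|\delta|)$ of $\Gamma_j$. If $G$ denotes the block of $\Lambda_0$ that maps $y^1$ to $u^2$, this gives

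$$\Lambda_{(\ell,d)}\delta=\lambda\ell(\delta)(d,0)+O(\varepsilon'|\delta|),\qquad MG=\lambda I+O(\varepsilon').$$

Using $MH=M$ and summing over the $m$ columns $d$ of $M$, we get

$$\lambda m/2-O(\varepsilon')\le\operatorname{tr}(MG)=\operatorname{tr}(HGM)\le m^{-1/2}\sum_d\|Gd\|_1.$$

Some column therefore has $\|Gd\|_1\ge64-O(\varepsilon')$. Given $\delta$, choose $\ell$ with $\ell(\delta)=|\delta|$. For small $\varepsilon$,

$$|\Lambda_0\Lambda_{(\ell,d)}\delta|\ge(8-O(\varepsilon'))|\delta|\ge4|\delta|. \tag{7}$$

*Amplification.* Suppose the current inputs of two trajectories differ by $\delta\ne0$. For any $y\in\frac14\mathcal D$ and any mode $j$, a common disturbance sends them to $(y,s_j)$ and $(y+\delta,s_j)$. The next difference is $F_j(y+\delta)-F_j(y)$.

Apply the mode $(\ell,d)$ of (7) and then the mode $0$, drawing the two base points independently from $\phi$. Call the resulting differences $\delta_1$ and $\delta_2$. Suppose $|\delta|\le1/8$. Either $|\delta_1|\ge2|\delta|$ for some base point, or (6) applies at both steps and gives

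$$\mathbb E\delta_2=\Lambda_0\Lambda_{(\ell,d)}\delta+O(|\delta|^2).$$

By (7), there is $c_1\in(0,1/8]$, independent of $\varepsilon$ and $\kappa$, such that any difference with $0<|\delta|\le c_1$ can be at least doubled within two steps.

If instead $|\delta|>c_1$, the mode $(\ell,d)$ produces the difference $\lambda|\delta|(d,0)+O(\varepsilon')$, because both trajectories satisfy the constraint. This is nonzero for small $\varepsilon$.

Start with $w_0'=w_0+(\delta,0)$ for a small $\delta$ with $\|\delta\|=r$, choosing $w_0$ to place the first base point. Both disturbances are admissible, since $|w_0^y|\le3/4$. Repeating the two moves above makes the difference exceed $c_1$ after $O(\log(1/r))$ steps, and infinitely often afterwards. Equivalence of norms gives $c$. ∎

This obstruction disappears once the controller remembers past disturbances, which it can compute from (1). The construction averages staggered copies of one policy, a device used by Lin et al. (2012).

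**Theorem 5.2.** Suppose $A+BK$ is stable and the system is strictly feasible with margin $\rho$. There is a safe controller that uses $x_t$ and the last $L=O(1/\rho)$ disturbances, is time-invariant for $t\ge L$, and satisfies

$$\|x_t-x'_t\|\le c\sum_{i<t}\alpha^{t-i}\|w_i-w_i'\|$$

for some $c>0$, some $\alpha\in(0,1)$ and all pairs of disturbance sequences.

*Proof.* Let $\xi_k(w_0,\dots,w_{k-1})\in(1-\rho)\mathcal C$ be the state–input pair at time $k$ under the given controller. Put $\beta=1+\rho/2$. Let $v_0,v_1,\dots$ be i.i.d. and centered, with a smooth density supported in $(\rho/2)\mathcal W$. Define

$$\tilde\xi_k(w)=(\tilde x_k,\tilde u_k)(w)=\beta\,\mathbb E\,\xi_k\big((w+v)/\beta\big).$$

Each $\tilde\xi_k$ is Lipschitz and takes values in $(1-\rho/2)\mathcal C$. By linearity, these functions satisfy (1) with disturbance $w$ and $\tilde x_0=0$.

With $k\wedge t=\min(k,t)$, set

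$$(\bar x_t,\bar u_t)=\frac1L\sum_{k=0}^{L-1}\tilde\xi_{k\wedge t}(w_{t-(k\wedge t)},\dots,w_{t-1}),\qquad u_t=\bar u_t+K(x_t-\bar x_t).$$

Then $\bar x_0=0$, and shifting the index of summation gives

$$x_{t+1}-\bar x_{t+1}=(A+BK)(x_t-\bar x_t)+\frac1L\tilde x_{L\wedge(t+1)}, \tag{8}$$

where the last term is evaluated at the most recent disturbances. Hence $\|x_t-\bar x_t\|=O(1/L)$. Since $(\bar x_t,\bar u_t)\in(1-\rho/2)\mathcal C$ and $\mathcal C$ contains a ball around zero, the controller is safe for some $L=O(1/\rho)$.

Both $\bar x_t$ and the forcing term in (8) are Lipschitz functions of at most $L$ recent disturbances. Stability of $A+BK$ then gives the bound. ∎

## 6. Numerical Example

We close with an instance with five states and four inputs whose closed loop can be computed by hand. Let $\nu$ be uniform on $\{-1,1\}$. In Lemma 3.2, take $n=1$, $a=0$, $h=400$ and

$$W=\begin{bmatrix}3&\tfrac32&1&\tfrac34\end{bmatrix}^\top,\qquad C=\begin{bmatrix}\tfrac13&-2&4&-\tfrac83\end{bmatrix}.$$

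Then $CW=0$ and $P=1+\frac{401}{400}\cdot\frac{205}{16}$. Since $P\|C\|^2<377<h$, the matrix $S$ is positive definite. The rest set is $[-\frac13,\frac13]$, and direct evaluation gives

$$g(w+p)=w\big(\tfrac13-2|p|\big)\qquad\text{for } w=\pm1,\ |p|\le\tfrac13.$$

Suppose $\frac23\le|y_0|\le\frac43$. Under each of (M1)–(M3), and so under tube MPC, the quantity $r_t=3\big||y_t|-1\big|$ obeys

$$r_{t+1}=|1-2r_t|.$$

This is the full tent map, up to reflection. For every realization of the noise, an infinitesimal error in $y$ doubles at each step, contrary to Theorem 4.2 of TP. Without noise, the same controller reaches the origin in three steps.

## 7. Conclusions

Nominal stability and optimality place very little restriction on what linear MPC does under persistent disturbances. Even the infinite-horizon constrained LQR of a stable plant can imitate arbitrary dynamics. General regret guarantees therefore cannot rest on the merging of trajectories. They can rest on mixing, which holds for stable box-constrained plants when the noise has a density and zero is in its support. When decaying sensitivity is required for its own sake, memory is sufficient and sometimes necessary.

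Our instances are constructed, and we make no claim about how often such behavior arises in applications. The system in Theorem 5.1 has a very large dimension and a small feasibility margin. It remains open whether a low-dimensional example exists, and whether universality holds for stable plants with a single input.
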